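# Lipschitz and Sharp Hölder Dependence on the Boundary Data in Mossolov's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the optimal solution $u$ of Mossolov's problem depends on its boundary values, in a smooth bounded domain of any dimension $d\ge2$. For every load in $L^2$, the solution is locally Lipschitz from the $C^2$ norm into $H^1$ on an open dense set of $C^3$ data: the Morse functions with distinct critical values. At other data this can fail. If the load also has bounded variation, the field $|\nabla u|^{1/2}\nabla u$ is nevertheless Lipschitz in $L^2$. This holds in the interior for all data and bounded perturbations. It holds up to the boundary for $C^3$ perturbations of a class of data that contains the no-slip condition. In that class a perturbation of size $t$ moves the solution by $o(t^{2/3})$ in $H^1$, and this rate is optimal, even for Lipschitz loads. At every $C^\infty$ datum, all exponents below $2/3$ are valid.

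**Keywords:** Nonsmooth convex optimization, sensitivity analysis, value function, Mossolov's problem, Bingham fluid.

## 1. Introduction

Janin and Gauvin [13] studied the directional Lipschitz stability of a nonsmooth convex program under perturbations of its equality constraints. Hilout [12] carried their approach to Hilbert spaces and applied it to the boundary conditions of Mossolov's problem on an interval. The mechanical problem, the flow of a viscoplastic medium in a pipe [14], is two-dimensional. We treat it here in every dimension $d\geq 2$.

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. We write $\nabla_\Gamma$ for the tangential gradient and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Given $F\in L^2(\Omega)$ and $g\in H^{1/2}(\Gamma)$, consider the problem:
$$
\text{Minimize } J(v)=\int_\Omega\Big(\tfrac12|\nabla v|^2+|\nabla v|-Fv\Big)\quad\text{subject to } v\in H^1(\Omega),\ v=g\text{ on }\Gamma. \tag{1}
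$$
A scaling reduces any positive viscosity and yield stress to this case. Let $u(g)$ be the optimal solution and $\mathcal V(g)$ the optimal value. The function $\mathcal V$ is convex, and $D\mathcal V(g,h)$ denotes its directional derivative. An admissible $u$ is optimal if and only if some field $z$ satisfies
$$
|z|\le1,\qquad z\cdot\nabla u=|\nabla u|,\qquad -\operatorname{div}(\nabla u+z)=F. \tag{2}
$$

Let $u_i=u(g_i)$, with fields $z_i$. Testing the difference of the two equations gives the classical bounds
$$
\|\nabla(u_1-u_0)\|_2^2+\int_\Omega(z_1-z_0)\cdot\nabla(u_1-u_0)\le C\big(\|g_1-g_0\|_{H^{1/2}}+\|g_1-g_0\|^2_{H^{1/2}}\big), \tag{3}
$$
$$
\|u_1-u_0\|_\infty\le\|g_1-g_0\|_{L^\infty(\Gamma)}. \tag{4}
$$
The integrand in (3) is nonnegative, so the solution is Hölder continuous in $g$ with exponent $1/2$. It is Lipschitz in $F$, because a change of load perturbs $J$ by a linear form.

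Lipschitz dependence on $g$ requires a restriction on the data, even in the setting of [12]. On $]0,1[$, with $F=1$ and boundary values $(0,t)$, $0\le t\le 1/2$, the solution satisfies $u_t'(x)=(\sqrt{2t}-x)_+$. Hence $\|u_t'-u_0'\|_2$ is of order $t^{3/4}$.

Our aim is to find data at which the Lipschitz property holds, and to determine what replaces it at degenerate data. For $g\in C^3(\Gamma)$ and $0<\delta\le1$ set
$$
\Lambda(g,\delta)=\int_\Gamma\Big|\nabla_\Gamma\frac{\nabla_\Gamma g}{(\delta^2+|\nabla_\Gamma g|^2)^{1/2}}\Big|.
$$
We use two hypotheses on $g\in C^3(\Gamma)$.

**H1:** The critical points of $g$ are nondegenerate, and $g$ takes distinct values at them.

**H2:** $\sup_{0<\delta\le1}\Lambda(g,\delta)<\infty$.

Hypothesis H1 defines an open dense subset of $C^3(\Gamma)$ [10]. Hypothesis H2 is weaker. It holds for the no-slip condition $g=0$, for all Morse functions, and for all analytic $g$ when $\Gamma$ is analytic. With $u_t=u(g+th)$ and $h\in C^3(\Gamma)$, the main results are the following.

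* If $F\in L^2$ and H1 holds, then $\|u_t-u_0\|_{H^1}=O(t)$ and the second-order term of $\mathcal V$ is bounded (Theorem 3.1).
* If $F\in L^2\cap BV(\Omega)$ and H2 holds, then
$$
\int_\Omega(|\nabla u_t|+|\nabla u_0|)\,|\nabla u_t-\nabla u_0|^2=O(t^2),\qquad \|u_t-u_0\|_{H^1}=o(t^{2/3}).
$$
The interior version of the first estimate needs only $g\in H^{1/2}$ (Theorem 3.2 and Corollary 3.3).
* Under these last hypotheses the rate $o(t^{2/3})$ cannot be improved by any factor that tends to zero (Theorem 4.3).

## 2. Second-order estimates

In this section $F$, $g$ and $h$ are smooth and $0<\varepsilon\le1$. We use the usual regularization [9], in which $|\nabla v|$ is replaced by $(\varepsilon^2+|\nabla v|^2)^{1/2}$. Let $u$ be its solution and $\mathcal V_\varepsilon$ its value. Strong convexity gives
$$
\|\nabla(u-u(g))\|_2^2\le\varepsilon|\Omega|,\qquad 0\le\mathcal V_\varepsilon-\mathcal V\le\varepsilon|\Omega|. \tag{5}
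$$
Put
$$
m=(\varepsilon^2+|\nabla u|^2)^{1/2},\quad z=\frac{\nabla u}m,\quad \sigma=\nabla u+z,\quad P=I-z\otimes z,\quad A=I+\frac Pm .
$$
Then $-\operatorname{div}\sigma=F$, $0\le P\le I$, and the Jacobian matrix of $\sigma$ is $\nabla\sigma=A\,D^2u$.

The equation is uniformly elliptic, so $u\in C^\infty(\overline\Omega)$ [8, Chapters 6 and 15]. By the implicit function theorem in Hölder spaces, the solution with boundary values $g+\tau h$ depends smoothly on $\tau$. Its derivative $w$ satisfies
$$
\operatorname{div}(A\nabla w)=0,\quad w|_\Gamma=h,\quad \|w\|_\infty\le\|h\|_{L^\infty},\quad \frac{d^2}{d\tau^2}\mathcal V_\varepsilon(g+\tau h)=\int_\Omega A\nabla w\cdot\nabla w. \tag{6}
$$
The matrix $A$ blows up on the rigid zones as $\varepsilon\to0$. All constants below are independent of $\varepsilon$ and $\delta$. Comparison with an extension of $g$ bounds $\|u\|_{H^1}$ in terms of $\|F\|_2$ and $\|g\|_{H^{1/2}}$.

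On $\Gamma$ we write $p=\nabla_\Gamma g$, $r=|p|$, $s=\partial_\nu u$, and $e=p/r$ where $p\ne0$. There $|\nabla_\Gamma p|^2=r^2|\nabla_\Gamma e|^2+|\nabla_\Gamma r|^2$. Each Cartesian component $f$ of $p$ satisfies
$$
\int_\Gamma b'(f)|\nabla_\Gamma f|^2=-\int_\Gamma b(f)\Delta_\Gamma f\qquad (b\in C^1(\mathbb R)).
$$
First take $b(0)=0$ and $b'(f)=(\lambda^2+f^2)^{-1/4}$, and let $\lambda\to0$. Next take $b(f)=\delta^{-1}\arctan(f/\delta)$. With the Cauchy–Schwarz inequality, these choices give
$$
\int_{\{p\ne0\}}\frac{|\nabla_\Gamma p|}{r^{1/4}}\le C,\qquad \int_\Gamma\frac{|\nabla_\Gamma p|}{\delta+r}\le C\delta^{-1/2}, \tag{7}
$$
where $C$ depends on $\Gamma$ and a bound for $\|g\|_{C^3}$.

We call a field *radial* if it has the form $Y(\xi)=a(|\xi|^2)\xi$ with $a$ smooth on $[0,\infty[$. Its differential $DY$ has an eigenvalue $Y_\parallel$ in the direction of $\xi$ and the eigenvalue $Y_\perp=a$ on $\xi^\perp$. For radial fields $Y,S$, both evaluated at $\nabla u$, set
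$$
\mathcal I(Y,S)=\int_\Omega\big(\operatorname{tr}(\nabla Y\,\nabla S)-\operatorname{div}Y\operatorname{div}S\big).
$$
This form is symmetric and bilinear. It is classical that it reduces to a boundary integral [11, §3.1]. The next lemma removes the derivatives of the unknown $s$ from that integral.

**Lemma 2.1.** *There is $C=C(\Omega)$ such that*
$$
|\mathcal I(Y,S)|\le C\int_\Gamma|Y||S|+C\int_{\{p\ne0\}}\big(|K|\,|\nabla_\Gamma e|+|L|\,|\nabla_\Gamma r|\big),
$$
*where, the integrands being evaluated at $|\xi|^2=r^2+\theta^2$,*
$$
K(r,s)=r\int_0^s\big(Y_\perp\partial_\theta(\theta S_\perp)+S_\perp\partial_\theta(\theta Y_\perp)\big)d\theta,\qquad L(r,s)=\int_0^s(Y_\parallel S_\perp+Y_\perp S_\parallel)\,d\theta .
$$

*Proof.* The integrand of $\mathcal I$ is the divergence of $(Y\cdot\nabla)S-Y\operatorname{div}S$. In terms of tangential and normal parts, the normal component of this field is
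$$
Y_T\cdot\nabla_\Gamma S_\nu-Y_\nu\operatorname{div}_\Gamma S_T,
$$
up to curvature terms bounded by $C|Y||S|$. Integrating by parts on $\Gamma$, we are left with $\int_\Gamma B$, where $B=Y_T\cdot\nabla_\Gamma S_\nu+S_T\cdot\nabla_\Gamma Y_\nu$.

Consider the planar fields $(Y^1,Y^2)=Y_\perp\,(r,s)$ and $(S^1,S^2)=S_\perp\,(r,s)$. Where $p\neq0$,
$$
B=\partial_sK\;e\cdot\nabla_\Gamma s+T\,e\cdot\nabla_\Gamma r,\qquad T=Y^1\partial_rS^2+S^1\partial_rY^2 .
$$
The function $\partial_rK-T$ vanishes at $s=0$. Its derivative in $s$ is
$$
\partial_rY^1\partial_sS^2+\partial_rS^1\partial_sY^2-\partial_sY^1\partial_rS^2-\partial_sS^1\partial_rY^2=Y_\parallel S_\perp+Y_\perp S_\parallel .
$$
Hence $\partial_rK-T=L$, and
$$
B-\operatorname{div}_\Gamma(Ke)=-K\operatorname{div}_\Gamma e-L\,e\cdot\nabla_\Gamma r\quad\text{on }\{p\ne0\}.
$$
Since $K/r$ is a smooth function of $(r^2,s)$, the tangent field $Ke=(K/r)p$ is smooth on $\Gamma$. Its divergence therefore has integral zero. On $\{p=0\}$ both $B$ and this divergence vanish almost everywhere. ∎

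Taking $Y=S=\mathrm{id}$ gives $K/r=L=2s$. If instead $S=\mathrm{id}$ and $|DY(\xi)|\le C/|\xi|$, then
$$
|K|/r+|L|\le C\operatorname{arsinh}(|s|/r)\le C(1+|s|+r^{-1/4}).
$$
In both cases (7) yields, with a constant depending also on a bound for $\|g\|_{C^3}$,
$$
|\mathcal I(Y,\mathrm{id})|\le C\Big(1+\int_\Gamma|\nabla u|^2\Big). \tag{8}
$$

Set $G=\sum_iA\nabla\partial_iu\cdot\nabla\partial_iu\ge|D^2u|^2$. For $g=0$, the $H^2$ estimate goes back to Brezis [4]; see [3, 7] for recent related results.

**Lemma 2.2.** *i) With $C$ depending on $\Omega$ and on bounds for $\|F\|_2$ and $\|g\|_{C^3}$,*
$$
\int_\Omega\big(G+|\operatorname{div}z|^2\big)+\int_\Gamma|\nabla u|^2\le C.
$$
*ii) For $\eta\in C_c^\infty(\Omega)$ we have $\int_\Omega\eta^2(G+|\operatorname{div}z|^2)\le C$, with $C$ depending on $\Omega$, $\eta$ and bounds for $\|F\|_2$ and $\|g\|_{H^{1/2}}$.*

*Proof.* i) We have $\int_\Omega(G+F\Delta u)=\mathcal I(\mathrm{id},\mathrm{id})+\mathcal I(z,\mathrm{id})$, and (8) applies to both terms. The trace inequality
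$$
\int_\Gamma|\nabla u|^2\le\lambda\|D^2u\|_2^2+C_\lambda\|\nabla u\|_2^2
$$
with $\lambda$ small and Young's inequality then bound $\int_\Omega G$ and $\int_\Gamma|\nabla u|^2$. Finally, $\operatorname{div}z=-F-\Delta u$.

ii) Test $-\operatorname{div}(A\nabla\partial_iu)=\partial_iF$ with $\eta^2\partial_iu$ and sum over $i$:
$$
\int_\Omega\eta^2G=-2\sum_i\int_\Omega\eta\,\partial_iu\,A\nabla\partial_iu\cdot\nabla\eta-\int_\Omega F\operatorname{div}(\eta^2\nabla u).
$$
Since $|\nabla u|^2A\le(m^2+m)I$, Young's inequality concludes the proof. ∎

We now introduce the weight on which Theorem 3.2 rests. Let $\varepsilon\le\delta\le1$ and
$$
n(\mu)=\frac{\mu^3}{(\mu+\delta)^2},\qquad N=n(m),\qquad \zeta=n'(m)z .
$$
One has
$$
n'(\mu)=\frac{\mu^2(\mu+3\delta)}{(\mu+\delta)^3}\le1,\qquad n''(\mu)=\frac{6\delta^2\mu}{(\mu+\delta)^4},\qquad NA\le(1+m)I. \tag{9}
$$
That a convex function of the gradient is a subsolution of the linearized equation is the basis of Bernstein's method; see [16] for its use in equations of the present type. We need two further properties of $N$.

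**Lemma 2.3.** *i) We have $\operatorname{div}(A\nabla N)=Q-\zeta\cdot\nabla F$, where $Q\ge0$ and*
$$
\int_\Omega Q\le C\big(1+\Lambda(g,\delta)\big).
$$
*Here $C$ depends on $\Omega$ and on bounds for $\|F\|_2$, $\|F\|_{W^{1,1}}$ and $\|g\|_{C^3}$.*

*ii) If $\varphi,H$ are smooth and $\varphi\nabla H=0$ on $\Gamma$, then, with $C=C(d)$,*
$$
\Big|\int_\Omega\varphi\nabla H\cdot A\nabla N\Big|\le C\int_\Omega(1+m)^{1/2}|\nabla H|(NA\nabla\varphi\cdot\nabla\varphi)^{1/2}+C\int_\Omega|\varphi|\big((1+m)|D^2H|+|\nabla H||\operatorname{div}z|\big).
$$

*Proof.* i) Since $A\nabla N=A\,D^2u\,\zeta=(\zeta\cdot\nabla)\sigma$, the identity holds with
$$
Q=\operatorname{tr}(\nabla\zeta\,\nabla\sigma)=\operatorname{tr}(D\zeta\,D^2u\,A\,D^2u).
$$
The matrix $D\zeta$ is the Hessian of the convex function $\xi\mapsto n((\varepsilon^2+|\xi|^2)^{1/2})$. Hence $Q\ge0$. Moreover,
$$
\int_\Omega Q=\mathcal I(\zeta,\mathrm{id})+\mathcal I(\zeta,z)+\int_\Omega\zeta\cdot\nabla F-\int_\Gamma F\zeta\cdot\nu .
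$$
The last two terms are bounded by $C\|F\|_{W^{1,1}}$. The eigenvalues are
$$
z_\perp=\frac1m,\quad z_\parallel=\frac{\varepsilon^2}{m^3},\quad \zeta_\perp=\frac{n'(m)}m,\quad\zeta_\parallel=n''(m)|z|^2+n'(m)\frac{\varepsilon^2}{m^3}.
$$
Thus $|D\zeta|\le Cm/(m+\delta)^2\le C/|\xi|$. By (8) and Lemma 2.2, $|\mathcal I(\zeta,\mathrm{id})|\le C$.

For $\mathcal I(\zeta,z)$ we apply Lemma 2.1. As $\varepsilon\le\min(m,\delta)$, we have $\varepsilon/m\le2\delta/(m+\delta)$. Therefore
$$
0\le\zeta_\parallel z_\perp+\zeta_\perp z_\parallel\le\frac{C\delta^2}{(m+\delta)^4},\qquad\text{so that}\qquad |L|\le\frac{C\delta^2}{(r+\delta)^3}.
$$
Also $\zeta_\perp\le3/(r+\delta)$, the function $\theta z_\perp$ is increasing in $\theta$ with values in $[-1,1]$, and $z_\perp|D\zeta|\le C(m+\delta)^{-2}$. Hence $|K|\le Cr/(r+\delta)$. On the other hand, where $p\ne0$,
$$
\Big|\nabla_\Gamma\frac p{(\delta^2+r^2)^{1/2}}\Big|^2=\frac{r^2}{\delta^2+r^2}|\nabla_\Gamma e|^2+\frac{\delta^4}{(\delta^2+r^2)^3}|\nabla_\Gamma r|^2 .
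$$
It follows that $|\mathcal I(\zeta,z)|\le C(1+\Lambda(g,\delta))$.

ii) From $\nabla m=D^2u\,z$ we get $\operatorname{div}(mP)=-mz\operatorname{div}z$. Set
$$
\Theta=\int_m^\infty\frac{n'(\mu)}{\mu^2}\,d\mu=\frac1{m+\delta}+\frac\delta{(m+\delta)^2},\qquad k=m\Theta .
$$
Then $P\nabla N/m=-mP\nabla\Theta$, and consequently
$$
A\nabla N=\operatorname{div}(NI-kP)-kz\operatorname{div}z. \tag{10}
$$
We have $0\le k\le2m/(m+\delta)$. In particular $k\le2$ and $k^2P\le4NP/m\le4NA$. Multiply (10) by $\varphi\nabla H$ and integrate by parts. The terms containing $\nabla\varphi$ satisfy
$$
|N\nabla\varphi\cdot\nabla H|+|kP\nabla\varphi\cdot\nabla H|\le(m^{1/2}+2)\,|\nabla H|\,(NA\nabla\varphi\cdot\nabla\varphi)^{1/2}.
$$
The remaining terms are bounded by the second integral in the statement. ∎

**Lemma 2.4.** *Let $w$ solve (6), and let $\|F\|_2+\|F\|_{W^{1,1}}\le M$.*

*i) If $\|g\|_{H^{1/2}}\le M$ and $\eta\in C^\infty_c(\Omega)$, then $\int_\Omega\eta^2N|\nabla w|^2\le C(\Omega,M,\eta)\|h\|_{L^\infty}^2$.*

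*ii) If $\|g\|_{C^3}\le M$, then $\int_\Omega N|\nabla w|^2\le C(\Omega,M)(1+\Lambda(g,\delta))\|h\|_{C^2}^2$.*

*Proof.* i) Normalize $\|h\|_{L^\infty}=1$. Put $\varphi=(1-w^2)/2\ge0$ and $E=\int_\Omega\eta^2NA\nabla w\cdot\nabla w$. Testing (6) with $\eta^2Nw$ gives
$$
E=-2\int_\Omega\eta wNA\nabla w\cdot\nabla\eta-\int_\Omega\eta^2\varphi\,(Q-\zeta\cdot\nabla F)-\int_\Omega\varphi\nabla(\eta^2)\cdot A\nabla N .
$$
The first term is at most $CE^{1/2}$ by (9). The second is at most $C$, because $Q\ge0$. The third is at most $CE^{1/2}+C$ by Lemma 2.3 ii) with $H=\eta^2$ and Lemma 2.2 ii). Thus $E\le C$, and we conclude from $A\ge I$.

ii) Normalize $\|h\|_{C^2}=1$ and extend $h$ to a smooth $H$ with $\|H\|_{C^2}\le C$. The function $\varphi=w-H$ vanishes on $\Gamma$, and $|\varphi|\le C$. Put $E=\int_\Omega NA\nabla\varphi\cdot\nabla\varphi$. Testing (6) with $N\varphi$ gives
$$
E=-\int_\Omega NA\nabla H\cdot\nabla\varphi+\frac12\int_\Omega\varphi^2(Q-\zeta\cdot\nabla F)-\int_\Omega\varphi\nabla H\cdot A\nabla N .
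$$
By (9) and Lemmas 2.2 and 2.3, $E\le CE^{1/2}+C(1+\Lambda(g,\delta))$. The result follows. ∎

## 3. Lipschitz type stability

From now on $u(g)$ is again the solution of (1), and the data need not be smooth.

General conditions for Lipschitz stability of convex programs are found in [1, 12, 13]. For Mossolov's problem, Christof [5] studies differentiability with respect to the load under structural assumptions on the solution. Rybka [15] proves continuous dependence on Dirichlet data for a related one-dimensional total variation problem. For the dependence of (1) on $g$ in dimension $d\ge2$, we know of no earlier $H^1$ estimate better than (3). The results below assume nothing about the solution or its rigid zones.

**Theorem 3.1.** *Let $F\in L^2(\Omega)$ and $g\in C^3(\Gamma)$.*

*i) Suppose that $h\in C^3(\Gamma)$ can be written as*
$$
h=X\cdot\nabla_\Gamma g+f(g), \tag{11}
$$
*with a $C^1$ tangent field $X$ and $f\in C^2(\mathbb R)$. Then there is $C$ such that, for $0<t\le1$,*
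$$
\|u(g+th)-u(g)\|_{H^1}\le Ct,\qquad 0\le\mathcal V(g+th)-\mathcal V(g)-tD\mathcal V(g,h)\le Ct^2 .
$$

*ii) If $g$ satisfies H1, there are a $C^3$ neighborhood $\mathcal U$ of $g$ and a constant $C$ such that, for all $g_0,g_1\in\mathcal U$,*
$$
\|u(g_1)-u(g_0)\|_{H^1}\le C\|g_1-g_0\|_{C^2},
$$
$$
0\le\mathcal V(g_1)-\mathcal V(g_0)-D\mathcal V(g_0,g_1-g_0)\le C\|g_1-g_0\|^2_{C^2}.
$$

Solvability of (11) for every $h$ is the infinitesimal stability condition of Mather, whose relation with H1 is classical [10]. It is useful here because deforming the domain and relabeling the level sets of $u$ both have a bounded second-order cost.

*Proof.* Consider first the regularized problem with smooth data $\tilde g,\tilde h$ and a smooth load. Let $X\in C^1(\overline\Omega;\mathbb R^d)$ be tangent to $\Gamma$, and let $f'$ be bounded. Put $\rho=\tilde h-X\cdot\nabla_\Gamma\tilde g-f(\tilde g)$ and extend it to $\Omega$ with a comparable $C^1$ norm. The function
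$$
W=X\cdot\nabla u+f(u)+\rho
$$
has trace $\tilde h$. By (6), $\int A\nabla w\cdot\nabla w\le\int A\nabla W\cdot\nabla W$. We have
$$
|\nabla u|^2A\le(m^2+m)I,\qquad A\nabla u\cdot\nabla u\le m^2+\varepsilon,\qquad A\le 2\varepsilon^{-1}I.
$$
Together with Lemma 2.2 i), these give
$$
\int_\Omega A\nabla w\cdot\nabla w\le C\big(\|X\|_{C^1}^2+\|f'\|_{L^\infty}^2+\varepsilon^{-1}\|\rho\|^2_{C^1}\big), \tag{12}
$$
where $C$ depends on $\Omega$ and on bounds for $\|\tilde g\|_{C^3}$ and the $L^2$ norm of the load.

i) Extend $X$ to $\overline\Omega$, and modify $f$ outside a large interval so that $f'$ and $f''$ are bounded. Fix $t$ and take $\varepsilon=t^2$. Choose smooth $g_j\to g$, $h_j\to h$ in $C^3$ and $F_j\to F$ in $L^2$. For $\tilde g=g_j+\tau h_j$, $\tilde h=h_j$ and $|\tau|\le t$, we have $\|\rho\|_{C^1}\le Ct$ once $j$ is large. The right side of (12) is then bounded independently of $t$.

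Integrate in $\tau$, use (5) and (6), and let $j\to\infty$. We obtain
$$
\|\nabla(u(g+th)-u(g))\|_2\le Ct,\qquad\mathcal V(g+th)+\mathcal V(g-th)-2\mathcal V(g)\le Ct^2 .
$$
The assertions follow from (4) and the convexity of $\mathcal V$.

ii) Let $\mathcal U$ be a small open $C^3$ ball around $g$. Every $\tilde g\in\mathcal U$ has the same number of critical points $a_i$. They are uniformly nondegenerate, and their values are uniformly separated.

Given $h$, choose $f$ with $f(\tilde g(a_i))=h(a_i)$ and $\|f\|_{C^2}\le C\|h\|_{L^\infty}$. Then $h_1=h-f(\tilde g)$ vanishes at each $a_i$. In a fixed chart around $a_i$, Taylor's formula gives
$$
h_1(x)=b(x)\cdot(x-a_i),\qquad d\tilde g(x)=B(x)(x-a_i).
$$
Here $\|b\|_{C^1}\le C\|h\|_{C^2}$, and $B$ is symmetric with $\|B^{-1}\|_{C^1}\le C$. The field $X=B^{-1}b$ satisfies $d\tilde g(X)=h_1$. Away from the critical points take $X=h_1\nabla_\Gamma\tilde g/|\nabla_\Gamma\tilde g|^2$. A partition of unity yields (11) for $\tilde g$, with $\|X\|_{C^1}\le C\|h\|_{C^2}$ uniformly on $\mathcal U$.

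Suppose that $g_0,g_1$ and $F$ are smooth, and put $h=g_1-g_0$. Apply (12) with $\rho=0$ along the segment from $g_0$ to $g_1$, and let $\varepsilon\to0$. This gives the Lipschitz estimate. By (6), it also shows that $\tau\mapsto\mathcal V(g_0+\tau h)-C\tau^2\|h\|^2_{C^2}$ is concave on $[0,1]$. Both properties pass to general data by approximation, and the second gives the bound on $\mathcal V$. ∎

At the no-slip datum $g=0$, only constant directions satisfy (11). The next theorem covers such degenerate data. Recall the elementary equivalence
$$
|\Phi(\xi)-\Phi(\xi')|^2\asymp(|\xi|+|\xi'|)\,|\xi-\xi'|^2,\qquad\Phi(\xi)=|\xi|^{1/2}\xi. \tag{13}
$$
It shows that the theorem is a Lipschitz estimate for $\Phi(\nabla u)$, in the interior always and on all of $\Omega$ under H2.

**Theorem 3.2.** *Let $F\in L^2\cap BV(\Omega)$ with $\|F\|_2+\|F\|_{BV}\le M$.*

*i) Let $\Omega'\Subset\Omega$, $\|g_i\|_{H^{1/2}}\le M$, $g_1-g_0\in L^\infty(\Gamma)$ and $u_i=u(g_i)$. Then*
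$$
\int_{\Omega'}(|\nabla u_1|+|\nabla u_0|)\,|\nabla u_1-\nabla u_0|^2\le C(\Omega,\Omega',M)\,\|g_1-g_0\|_{L^\infty}^2 .
$$

*ii) Let $\|g\|_{C^3}\le M$, $\|h\|_{C^3}\le1$ and $u_t=u(g+th)$. Then, for $0<t\le1$,*
$$
\int_\Omega(|\nabla u_t|+|\nabla u_0|)\,|\nabla u_t-\nabla u_0|^2\le C(\Omega,M)\big(1+\Lambda(g,t^{2/3})\big)\,t^2 .
$$

*Proof.* We may assume that the data are smooth. Indeed, $F$ is an $L^2$ limit of smooth functions whose $W^{1,1}$ norms are at most $CM$. In i), we smooth both boundary data by the heat semigroup of $\Gamma$, which does not increase $\|g_1-g_0\|_{L^\infty}$. In ii), we approximate in $C^3$, where $\Lambda(\cdot,\delta)$ is continuous. The solutions converge in $H^1$, and Fatou's lemma applies to the left sides.

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty[$. Put $\Phi_\delta(\xi)=\chi(|\xi|/\delta)\Phi(\xi)$. Then $|\Phi-\Phi_\delta|\le C\delta^{3/2}$. In the notation of §2, we also have $|D\Phi_\delta(\nabla u)|^2\le CN$, since $N\ge m/4$ when $m\ge\delta$.

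Let $u^\varepsilon_\tau$ be the regularized solution with boundary values $g+\tau h$, where $\varepsilon\le\delta$. For every open $O\subset\Omega$, differentiation in $\tau$ gives
$$
\|\Phi(\nabla u^\varepsilon_t)-\Phi(\nabla u^\varepsilon_0)\|_{L^2(O)}\le C\delta^{3/2}+C\int_0^t\Big(\int_ON|\nabla w|^2\Big)^{1/2}d\tau. \tag{14}
$$

For i), take $g=g_0$, $h=g_1-g_0$, $t=1$ and $O=\Omega'$. Apply Lemma 2.4 i), let $\varepsilon\to0$ and then $\delta\to0$, and use (13).

For ii), take $O=\Omega$ and $\delta=t^{2/3}$. The map $p\mapsto p(\delta^2+|p|^2)^{-1/2}$ has first and second derivatives bounded by $C(\delta+|p|)^{-1}$ and $C(\delta+|p|)^{-2}$. For $0\le\tau\le t\le\delta$, it follows from (7) that
$$
\Lambda(g+\tau h,\delta)\le\Lambda(g,\delta)+\frac{Ct}\delta\Big(1+\int_\Gamma\frac{|\nabla_\Gamma p|}{\delta+|p|}\Big)\le\Lambda(g,\delta)+C .
$$
By Lemma 2.4 ii), the right side of (14) is at most $Ct(1+\Lambda(g,\delta))^{1/2}$. Let $\varepsilon\to0$. ∎

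**Corollary 3.3.** *Let $F\in L^2\cap BV(\Omega)$, $g,h\in C^3(\Gamma)$ and $u_t=u(g+th)$. As $t\searrow0$, the following hold.*

*i) If $g$ satisfies H2, then*
$$
\|u_t-u_0\|_{W^{1,3}}=O(t^{2/3}),\qquad\|u_t-u_0\|_{W^{1,q}}=o(t^{2/3})\quad(1\le q<3).
$$
*Hypothesis H2 holds if $g$ is locally constant, if $g$ is a Morse function, or if $\Gamma$ and $g$ are real analytic.*

*ii) If $g\in C^\infty(\Gamma)$, then $\|u_t-u_0\|_{W^{1,3}}=O(t^\gamma)$ for every $\gamma<2/3$.*

*Proof.* i) The integrand in Theorem 3.2 dominates $|\nabla(u_t-u_0)|^3$. Hence $\psi_t=t^{-2/3}\nabla(u_t-u_0)$ is bounded in $L^3$. By (4) it tends to zero in distributions, and therefore weakly in $L^3$.

Theorem 3.2 also gives $\int_\Omega|\nabla u_0||\psi_t|^2\le Ct^{2/3}$. So $\psi_t\to0$ in measure on $\{\nabla u_0\ne0\}$. On $Z=\{\nabla u_0=0\}$, inequality (3) gives $\int_Z(|\nabla u_t|-z_0\cdot\nabla u_t)\le Ct$. Thus
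$$
\int_Z|\psi_t|\le\int_Zz_0\cdot\psi_t+Ct^{1/3}\longrightarrow0 .
$$
Convergence in measure and boundedness in $L^3$ imply $\psi_t\to0$ in $L^q$ for $q<3$.

We now check H2. It is trivial for locally constant $g$. For a Morse function and $d\ge3$, the integrand of $\Lambda$ is at most $C/|p|$, which is integrable. For a Morse function and $d=2$, the arclength derivative $g'$ is monotone near each of its finitely many zeros. Hence $g'(\delta^2+g'^2)^{-1/2}$ has uniformly bounded variation.

In the analytic case, cover $\Gamma$ by finitely many closed coordinate cubes. The derivative $\partial_j\big(p_i(\delta^2+|p|^2)^{-1/2}\big)$ has the sign of
$$
(\delta^2+|p|^2)\,\partial_jp_i-p_i\,p\cdot\partial_jp,
$$
which is analytic in $(x,\delta)$, including at $\delta=0$. The fibers of a projection of a compact semianalytic set have a uniformly bounded number of connected components [2]. So the number of sign changes on segments parallel to the $x_j$ axis is bounded uniformly in the segment and in $\delta\in\,]0,1]$. The function being differentiated takes values in $[-1,1]$, and H2 follows by Fubini's theorem.

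ii) In charts, $\Lambda(g,\delta)\le C\sum_{i,j}\int|\partial_jp_i|/(\delta+|p_i|)$. Fix an integer $k\ge2$, and let $f$ be the restriction of $p_i$ to a coordinate segment. Divide the segment into $O(\delta^{-1/k})$ intervals $I$ of length at most $\delta^{1/k}$. On each, a Taylor polynomial $T$ of degree at most $k-1$ satisfies $|f-T|\le C\delta$ and $|f'-T'|\le C\delta^{1-1/k}$. Since $T$ has at most $k$ intervals of monotonicity,
$$
\int_I\frac{|f'|}{\delta+|f|}\le C+C\int_I\frac{|T'|}{\delta+|T|}\le C\log\frac2\delta .
$$
Hence $\Lambda(g,\delta)\le C_k\delta^{-1/k}\log(2/\delta)$ for every $k$. Apply Theorem 3.2 ii). ∎

## 4. Examples

Throughout this section $u_t=u(g+th)$. The first example shows that the $W^{1,3}$ rate of Corollary 3.3 is attained, and that the weight in Theorem 3.2 ii) cannot be raised to a power smaller than one.

**Proposition 4.1.** *Let $\Omega=\{1<|x|<2\}$, $F=0$ and $g=0$. Let $h=1$ on the inner sphere and $h=0$ on the outer one. For $q\ge1$ and small $t>0$,*
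$$
\int_\Omega|\nabla(u_t-u_0)|^q\asymp t^{(q+1)/2}.
$$

*Proof.* We have $u_0=0$. For $1<R<2$, the pair
$$
u(x)=\int_{|x|}^2\big((R/\rho)^{d-1}-1\big)_+\,d\rho,\qquad z=-\min\{1,(R/|x|)^{d-1}\}\frac x{|x|}
$$
satisfies (2), since $\nabla u+z=-R^{d-1}x/|x|^d$. Its inner boundary value is $t\asymp(R-1)^2$, and $\int_\Omega|\nabla u|^q\asymp(R-1)^{q+1}$. ∎

The second example shows that the condition on the critical values cannot be dropped from H1.

**Proposition 4.2.** *Let $\Omega$ be the unit disc and $h=x_1$. There are an analytic Morse function $g$ and $F\in L^2(\Omega)$ such that $\|u_t-u_0\|_{H^1}/t\to\infty$ as $t\searrow0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\psi(x)=|x|^2-1+c\,|x^2-1|^{5/4}$. This function belongs to $C^1(\overline\Omega)\cap H^2(\Omega)$. For small $c>0$ it is negative on the segment $]-1,1[$, and $\nabla\psi\ne0$ on $\{\psi\ge-1/2\}$. Define
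$$
u_0=\psi_+^{8/5},\qquad z=\min\{1,(1+2\psi)_+\}\frac{\nabla\psi}{|\nabla\psi|},\qquad F=-\operatorname{div}(\nabla u_0+z).
$$
Then $u_0\in H^2$, because $8/5>3/2$, and $z\in H^1$. Thus $F\in L^2$ and (2) holds. The trace of $u_0$ is the Morse function $g=4c^{8/5}x_2^2$. On the rigid zone $Z=\{\psi<0\}$ we have $|z|<1$, and $\overline Z\cap\Gamma=\{-1,1\}$.

For $W\in H^1$ with trace $h$,
$$
J(u_0+tW)-J(u_0)=t\ell+\frac{t^2}2\|\nabla W\|_2^2+\int_\Omega\big(|\nabla(u_0+tW)|-z\cdot\nabla(u_0+tW)\big),
$$
where $\ell=\int_\Omega((\nabla u_0+z)\cdot\nabla W-FW)$ depends only on $h$. The last integrand is nonnegative. For fixed $W$, its integral outside $Z$ is $o(t)$ by dominated convergence. Since $w_t=(u_t-u_0)/t$ minimizes the left side,
$$
\limsup_{t\searrow0}\int_Z(1-|z|)\,|\nabla w_t|\le2\int_Z|\nabla W| .
$$
Take $W=x_1(1-(1-|x|)/\lambda)_+$. The right side tends to zero with $\lambda$, because $\overline Z$ meets $\Gamma$ in only two points.

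Suppose that $w_t$ is bounded in $H^1$ along a sequence $t\to0$. A weak limit $w$ then has trace $h$ and zero gradient in $Z$. It equals a constant $c_0$ on the component of $Z$ that contains $]-1,1[$. For almost every small $\rho$, the integral of $|\nabla w|$ over the arc $\Omega\cap\{|x-1|=\rho\}$ is at least $|c_0-1|-\rho$. If $c_0\neq1$, the integral of $|\nabla w|^2$ over this arc is at least a constant times $1/\rho$, which contradicts $w\in H^1$. So $c_0=1$. The same argument at $-1$ gives $c_0=-1$, a contradiction. ∎

Finally, the rate $o(t^{2/3})$ is optimal in $H^1$, and even locally in $W^{1,1}$. The construction uses oscillations of wavelength $t^{1/3}$, which is the scaling of Oldroyd's viscoplastic boundary layer [6].

**Theorem 4.3.** *Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, and $h=x_1$. Let $\omega$ be any positive function with $\omega(t)\to0$ as $t\searrow0$. There are a Lipschitz load $F$ and $g\in C^\infty(\Gamma)$ satisfying H2 such that*
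$$
\limsup_{t\searrow0}\frac{\|\nabla(u_t-u_0)\|_{L^1(B_{1/2})}}{t^{2/3}\,\omega(t)}=\infty .
$$

*Proof.* Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. A prime on a vector denotes its first $d-1$ components.

*Step 1: periodic profiles.* Let $q(\theta)=1+\frac12\cos\theta$. For $0<\delta\le 1$, let $c_\delta$ be the mean of $q(q^2+\delta/16)^{-1/2}$ over a period, and define $\rho_\delta$ by
$$
\frac q{(q^2+\delta/16)^{1/2}}=c_\delta+\delta\rho_\delta. \tag{15}
$$
The left side lies in $[1-\delta/8,1]$. Hence $|\rho_\delta|\le1/8$ and $|1-c_\delta|\le\delta/8$. As $\delta\to0$, $\rho_\delta$ converges with all derivatives to the mean-zero part of $-1/(32q^2)$, which is not zero. Let $R_\delta$ be the periodic primitive of $\rho_\delta$ with mean zero.

*Step 2: the data.* Fix $\kappa\in\,]0,1/8[$, to be chosen at the end. Take $a\in C^\infty_c(\{|x'|<1-\kappa\})$ with $0\le a\le1$, $a=1$ for $|x'|\le1-2\kappa$, and $|\nabla a|\le C/\kappa$. Put
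$$
\ell_k=2^{-k},\quad I_k=[4\ell_k,7\ell_k],\quad t_k=\tfrac14\delta_k^{3/2},\quad\lambda_k=\kappa\,\delta_k^{1/2},
$$
where $\delta_k>0$ is decreasing and so small that $\delta_k\le2^{-k^2}$ and $\omega(t_k)\le\ell_k/k$. We use only $k\ge k_0$, with $k_0$ large. In particular $\operatorname{supp}a\times I_k\subset\Omega$ and $I_k\subset\,]0,1/4[$.

Choose $U\in C^\infty(\mathbb R)$ vanishing for $y\le0$, such that $U'$ is nondecreasing, equals $\delta_k$ on $I_k$, and is constant for $y\ge4\ell_{k_0}$. This is possible because $\delta_k\ell_k^{-j}\to0$ for every $j$. Let $b_k$ be smooth and supported inside $I_k$, with $0\le b_k\le1$, $b_k=1$ on $[5\ell_k,6\ell_k]$ and $|b_k^{(j)}|\le C_j\ell_k^{-j}$. Set
$$
u_0=U(y)+\sum_{k\ge k_0}\delta_k\lambda_k\,a(x')\,b_k(y)\,\big(\tfrac12\sin+R_{\delta_k}\big)(y/\lambda_k).
$$
For $y\in I_k$ we have $\delta_k/4\le\partial_yu_0\le2\delta_k$. Put $z_0=\nabla u_0/|\nabla u_0|$ for $y>0$ and $z_0=e_d$ for $y\le0$. Define
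$$
\sigma_0=\nabla u_0+z_0,\qquad F=-\operatorname{div}\sigma_0,\qquad g=U(y)|_\Gamma .
$$

We check that $F$ is Lipschitz. On the $k$-th strip, $u_0=U+\delta_k\lambda_k\Psi_k(x',y/\lambda_k)$ with $\Psi_k$ bounded in $C^3$. Therefore
$$
z_0=e_d+(\lambda_kZ_k,\lambda_k^2\widetilde Z_k)(x',y/\lambda_k),
$$
with $Z_k,\widetilde Z_k$ bounded in $C^2$ and supported in $\operatorname{supp}\Psi_k$. Since $\delta_k/\lambda_k=\lambda_k/\kappa^2$, we obtain
$$
F=-U''(y)+\sum_k\lambda_kF_k(x',y/\lambda_k).
$$
The $F_k$ are bounded in $C^1$, and the terms of the sum have disjoint compact supports. So $F$ is Lipschitz, and $u_0=u(g)$ by (2).

We check H2. For $y\le0$, $\nabla_\Gamma g=0$. For $y\ge1/2$, the only critical point of $g$ is nondegenerate. For $0<y<1/2$, the direction of $\nabla_\Gamma g$ has bounded derivatives, and its length $r(y)=U'(y)(1-y^2)^{1/2}$ satisfies $(\log r)'\ge-C$. Hence $r(\delta^2+r^2)^{-1/2}$ takes values in $[0,1]$ and has derivative at least $-C$. Its variation is thus bounded uniformly in $\delta$.

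*Step 3: an approximate solution.* Fix a large $k$ and drop this index. From now on the constants $C,c$ are independent of $k$ and $\kappa$. On $S=\Omega\cap\{5\ell<y<6\ell\}$ define
$$
v=U(y)+tx_1+\tfrac12\delta\lambda\,a(x')\sin(y/\lambda),\qquad z_v=\frac{\nabla v}{|\nabla v|},\qquad\sigma_v=\nabla v+z_v .
$$
For $|x'|<1-2\kappa$ we have $\nabla v=te_1+\delta qe_d$ and $\nabla u_0=\delta(q+\rho_\delta)e_d$, with $q$ and $\rho_\delta$ evaluated at $y/\lambda$. By (15), in this region
$$
\sigma_v-\sigma_0=B:=\beta(y)e_1+(c_\delta-1)e_d,\qquad|\beta|\le C\delta^{1/2}.
$$
The same formula defines a divergence-free field $B$ on all of $S$. The residual $\mathcal R=\sigma_v-\sigma_0-B$ is supported in a set of measure at most $C\kappa\ell$.

On $S$, the $x'$-derivatives of $v$ and $u_0$ are at most $C\delta^{3/2}$, and their $y$-derivatives lie in $[\delta/4,2\delta]$. Therefore
$$
|z_v-e_d|\le C\delta^{1/2},\qquad|\mathcal R'|\le C\delta^{1/2},\qquad|\mathcal R\cdot e_d|\le C\delta. \tag{16}
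$$

*Step 4: comparison with $u_t$.* Let $z_t$ be given by (2), and put $\sigma_t=\nabla u_t+z_t$ and $\varphi=u_t-v$. Then $\varphi=0$ on $\Gamma\cap\partial S$, and $|\varphi|\le Ct$ by (4). With $\vartheta=1-z_t\cdot z_v\in[0,2]$, we have $|z_t-z_v|^2\le2\vartheta$ and
$$
E:=(\sigma_t-\sigma_v)\cdot\nabla\varphi=|\nabla\varphi|^2+(|\nabla u_t|+|\nabla v|)\,\vartheta .
$$
Take $\eta(y)\in[0,1]$ smooth, supported in $]5\ell,6\ell[$, equal to one on the middle half, and with $|\partial_y\eta|\le C/\ell$. The field $\sigma_t-\sigma_v+\mathcal R=\sigma_t-\sigma_0-B$ is divergence-free. Testing with $\eta^3\varphi$ gives
$$
\int_S\eta^3E=-\int_S\eta^3\mathcal R\cdot\nabla\varphi-3\int_S\eta^2\partial_y\eta\;\varphi\,(\sigma_t-\sigma_v+\mathcal R)\cdot e_d. \tag{17}
$$

For the first integral, note that
$$
|(\nabla\varphi)'|\le|\nabla u_t|\,|z_t-z_v|+C\delta^{1/2}|\nabla\varphi|,\qquad|\nabla u_t|\le C\delta+|\nabla\varphi| .
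$$
By (16) and Young's inequality,
$$
|\mathcal R\cdot\nabla\varphi|\le C\delta^{1/2}|\nabla u_t|\vartheta^{1/2}+C\delta|\nabla\varphi|\le\tfrac14E+C\delta^2 .
$$
We use this bound only on the support of $\mathcal R$.

For the second integral, (16) gives
$$
|(z_t-z_v)\cdot e_d|\le\vartheta+C(\delta\vartheta)^{1/2}\le C(\vartheta+\delta).
$$
Also $\vartheta\le\min(2,4E/\delta)\le C(E/\delta)^{2/3}$. The integrand is thus bounded by
$$
\frac{Ct}\ell\,\eta^2\big(E^{1/2}+\delta+(E/\delta)^{2/3}\big)\le\tfrac14\eta^3E+C\Big(\frac{t^2}{\ell^2}+\frac{t\delta}\ell+\frac{t^3}{\ell^3\delta^2}\Big)\le\tfrac14\eta^3E+C\delta^{5/2}\ell^{-3}.
$$
For large $k$, (17) now yields
$$
\int_S\eta^3|\nabla\varphi|^2\le C\kappa\delta^2\ell+C\delta^{5/2}\ell^{-2}\le C\kappa\delta^2\ell .
$$

*Step 5: conclusion.* Let $S_0=B_{1/2}\cap\{\eta=1\}$. By the Cauchy–Schwarz inequality, $\int_{S_0}|\nabla\varphi|\le C\kappa^{1/2}\delta\ell$. On $S_0$ we have $\partial_y(v-u_0)=-\delta\rho_\delta(y/\lambda)$. Since $\lambda/\ell\to0$, Step 1 gives $\int_{S_0}|\nabla(v-u_0)|\ge c\,\delta\ell$ for large $k$.

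Choose $\kappa$ so that $C\kappa^{1/2}\le c/2$. Then, for large $k$,
$$
\|\nabla(u_{t_k}-u_0)\|_{L^1(B_{1/2})}\ge\tfrac c2\,\delta_k\ell_k\ge\tfrac c2\,k\,t_k^{2/3}\,\omega(t_k).\qquad∎
$$

**Remark.** Two questions are not settled here. For smooth data that violate H2, we obtain the exponent $2/3$ itself only in the interior. The load in Theorem 4.3 is not constant; for constant loads and smooth data satisfying H2, our results place the best general $H^1$ exponent between $2/3$ and $3/4$.

## References

[1] **Aubin J.P.** Lipschitz behavior of solutions to convex minimization problems, Math. Oper. Res. **9**, 1984, pp 87–111.

[2] **Bierstone E., Milman P.D.** Semianalytic and subanalytic sets, Publ. Math. IHÉS **67**, 1988, pp 5–42.

[3] **Bouchut F., Carstensen C., Ern A.** $H^1$ regularity of the minimizers for the inviscid total variation and Bingham fluid problems for $H^1$ data, Nonlinear Anal., 2025.

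[4] **Brezis H.** Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations, in Contributions to Nonlinear Functional Analysis, Academic Press, 1971, pp 101–156.

[5] **Christof C.** Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind, Dissertation, TU Dortmund, 2018.

[6] **Oldroyd J.G.** Two-dimensional plastic flow of a Bingham solid: a plastic boundary-layer theory for slow motion, Proc. Cambridge Philos. Soc. **43**, 1947, pp 383–395.

[7] **Fukao T., Kashiwabara T.** $H^2$-regularity for stationary and non-stationary Bingham problems with perfect slip boundary condition, arXiv:2404.18333, 2024.

[8] **Gilbarg D., Trudinger N.S.** Elliptic Partial Differential Equations of Second Order, 2nd edition, Springer, 1983.

[9] **Glowinski R., Lions J.L., Trémolières R.** Numerical Analysis of Variational Inequalities, North-Holland, 1981.

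[10] **Golubitsky M., Guillemin V.** Stable Mappings and Their Singularities, Springer, 1973.

[11] **Grisvard P.** Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

[12] **Hilout S.** Directional Lipschitzian optimal solution in infinite-dimensional optimization problems.

[13] **Janin R., Gauvin J.** Lipschitz-type stability in nonsmooth convex programs, SIAM J. Control Optim. **38**, 1999, pp 124–137.

[14] **Mossolov P.P., Miasnikov V.P.** Variational methods in the theory of the fluidity of a viscous-plastic medium, Prikl. Mat. Mekh. **29**, 1965, pp 468–492.

[15] **Rybka P.** On the Dirichlet problem for the one-dimensional ROF functional, arXiv:2408.13662, 2024.

[16] **Tsubouchi S.** Continuous differentiability of a weak solution to very singular elliptic equations involving anisotropic diffusivity, Adv. Calc. Var. **17**, 2024.
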